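# Stability of Algebraic Neural Networks to Compact Perturbations: The Exact Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic neural networks (AlgNNs) alternate Lipschitz nonlinearities with convolutions defined by representations of algebras. For algebras with one generator, Parada-Mayorga and Ribeiro estimated the first order effect of a deformation $S\mapsto S+\epsilon I+T_1S$ of the shift operator in terms of a commutation factor. We remove that factor and find the exact leading term of the worst case. For filters bounded by $B$, with Lipschitz constant $L_0$ and integral Lipschitz constant $L_1$, the worst case sensitivity is
$$L_0|\epsilon|+\max\{L_1,2B/\pi\}\Big(\sum_{j\ge1}\frac{s_j(T_1)}{j}+O(\|T_1\|)\Big)$$
for every sequence of singular values $s_j(T_1)$. The upper bound has no higher order remainder, covers non-normal shifts, and is independent of the number of features. In dimension $N$ the optimal stability factor is $\ln N+O(1)$.

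## 1. Introduction

A common explanation for the success of convolutional architectures is that they react mildly to deformations of the signal domain. This was made precise for scattering networks in [1], and for graph neural networks in [2], where the stability constant contains a factor of order up to $\sqrt N$ on graphs with $N$ nodes. Parada-Mayorga and Ribeiro [3, 4] formulated the question for representations of an algebra. Their main result [3, Theorem 4] is a first order estimate for networks with one feature per layer. It relies on an eigenbasis of the shift, and carries a factor $1+\delta$ that measures how far the perturbation is from commuting with the shift.

The closest results come from operator theory. For self-adjoint operators and scalar Lipschitz functions, Nazarov and Peller [5, Theorem 2.5] proved
$$\|f(A)-f(A')\|\le \mathrm{const}\cdot\mathrm{Lip}(f)\sum_j s_j(A-A')/j .$$
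Aleksandrov and Peller obtained the order $\log N$ for real spectra with $N$ points [6], and a logarithmic lower bound for commutators of normal operators [7]. An upper bound of order $\log N$ for normal matrices follows from the Schatten class estimates of [8]. These results leave the multiplicative constant undetermined. For non-normal matrices, Crouzeix and Kressner [9] bound the Fréchet derivative in the Frobenius norm.

In this work we show that the coefficient of $\sum_j s_j/j$ is exactly one, up to an additive multiple of $s_1$. The bound persists for matrix valued filters and non-normal shifts. For relative perturbations the exact coefficient is $\max\{L_1,2B/\pi\}$, so the integral Lipschitz constant alone does not determine stability. The main step is a variational argument that compares the error of a filter with an entropy, after centering the spectrum by Hersch's conformal normalization [10].

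Sections 2 and 3 recall algebraic signal models and AlgNNs, and Section 4 describes the deformations. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2. Algebraic Signal Models

Following [11], a signal model $(\mathcal A,\mathcal M,\rho)$ consists of a unital algebra $\mathcal A$ of filters, a space $\mathcal M$ of signals, and a homomorphism $\rho$ from $\mathcal A$ to the operators on $\mathcal M$. We take $\mathcal M$ to be a complex Hilbert space of any dimension. The algebra has one generator $g$, and the shift $S=\rho(g)$ is bounded.

A filter with $F$ input and $F'$ output features is a polynomial $P(z)=\sum_kH_kz^k$ with $H_k\in\mathbb C^{F'\times F}$. It acts by
$$P(S)=\sum_kS^k\otimes H_k:\ \mathcal M\otimes\mathbb C^F\to\mathcal M\otimes\mathbb C^{F'} .$$
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms.

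A general representation has no eigenbasis, so we describe its frequencies by a spectral set. A compact $\Sigma\subset\mathbb C$ is a *complete $K$-spectral set* for $S$ if $\|Q(S)\|\le K\max_{z\in\Sigma}\|Q(z)\|$ for all matrix polynomials $Q$. The standard examples are:

- the spectrum of a normal operator, with $K=1$;
- the disc $|z|\le\|S\|$ for an arbitrary operator, with $K=1$ [12];
- the numerical range of an arbitrary matrix, with $K=1+\sqrt2$ [9, Theorem 2.3];
- the spectrum of a diagonalizable matrix, with $K$ the condition number of its eigenvector matrix.

## 3. Algebraic Neural Networks

Layer $\ell$ of an AlgNN has its own signal model, with shift $S_\ell$, and a filter $P_\ell$. Its nonlinearity and pooling form a $C_\ell$-Lipschitz map $\sigma_\ell$ into the signal space of the next layer, with $\sigma_\ell(0)=0$. A network with $L$ layers computes
$$x_0=x,\qquad x_\ell=\sigma_\ell\big(P_\ell(S_\ell)x_{\ell-1}\big),\qquad \Phi(x)=x_L. \tag{1}$$
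Each layer may have any number of features.

## 4. Deformations of the Signal Model

A deformation keeps the filters and replaces the shift by
$$\tilde S=S+T(S),\qquad T(S)=\epsilon I+T_0+T_1S, \tag{2}$$
with $\epsilon\in\mathbb C$ and $T_0,T_1$ compact. The model of [3] has $\epsilon>0$, $T_0=0$ and $T_1$ normal. We denote by $\tilde\Phi$ the network (1) with deformed shifts.

A compact operator with singular values $s_1\ge s_2\ge\cdots$ is measured by its Matsaev norm
$$\|T\|_\omega=\sum_{j\ge1}\frac{s_j(T)}{j}.$$
For $T\neq0$ this is at most $(1+\ln\operatorname{rank}T)\|T\|$. It is also at most $(\pi/\sqrt6)\|T\|_2$.

We call a compact set $\Omega$ a *$K$-frequency set* for (2) if
$$\Omega\supseteq\Sigma\cup\tilde\Sigma\cup(\tilde\Sigma-\epsilon),$$
where $\Sigma$ and $\tilde\Sigma$ are complete $K$-spectral sets for $S$ and $\tilde S$. Every deformation of every shift has a $1$-frequency set, namely the centered disc of radius $\max\{\|S\|,\|\tilde S\|+|\epsilon|\}$.

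## 5. Stability Results

### 5.1. Subsets of the algebra

In [3] the Lipschitz and integral Lipschitz conditions are imposed on all of $\mathbb C$. A nonconstant polynomial cannot satisfy both, so we ask only that the filter agree with such a function on the relevant frequencies.

**Definition 1.** A filter $P$ is of *type $(B,L_0,L_1)$ on $\Omega$* if $\|P'(z)\|\le L_0$ and $\|zP'(z)\|\le L_1$ on $\Omega$, and $P$ agrees on $\Omega$ with a function $f:\mathbb C\to\mathbb C^{F'\times F}$, not necessarily holomorphic, that satisfies
$$\|f(z)\|\le B,\qquad\|f(z)-f(w)\|\le L_0|z-w|,\qquad\|f(e^{z})-f(e^{w})\|\le L_1|z-w| \tag{3}$$
for all $z,w\in\mathbb C$. We put $\Lambda=\max\{L_1,2B/\pi\}$.

If $\Omega$ is a centered disc or an interval in $[0,\infty)$, this just says that $\|P\|\le B$, $\|P'\|\le L_0$ and $\|zP'\|\le L_1$ on $\Omega$. To obtain $f(z)$, evaluate $P$ at the point of $\Omega$ nearest to $z$, respectively to $|z|$. Similarly, for any convex $\Omega$ the conditions involving $L_0$ reduce to $\|P'\|\le L_0$ on $\Omega$.

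### 5.2. Stability of Algebraic Filters

We begin with an estimate for Schur multipliers. Let $Z\subset\mathbb C$ be finite. Let $(G_z)_{z\in Z}$ and $(E_z)_{z\in Z}$ be families of orthogonal projections, possibly zero, that sum to the identity on Hilbert spaces $\mathcal H$ and $\mathcal H'$. For $X:\mathcal H\to\mathcal H'$ and a matrix valued kernel $m$, put
$$m\star X=\sum_{z,w\in Z}E_zXG_w\otimes m(z,w).$$

**Theorem 1.** *Let $f$ satisfy (3). For $z\ne w$ let*
$$m_0(z,w)=\frac{f(z)-f(w)}{z-w},$$
*and for all $z,w$ let $m_1(z,w)=w\,m_0(z,w)$. The diagonal values are arbitrary subject to $\|m_i(z,z)\|\le L_i$. Then, for every compact $X$,*
$$\|m_0\star X\|\le L_0\big(\|X\|_\omega+5\|X\|\big),\qquad\|m_1\star X\|\le\Lambda\big(\|X\|_\omega+c_0\|X\|\big),$$
*where $c_0$ is an absolute constant. The first bound uses only the hypotheses involving $L_0$.*

*Proof.* See Sections 6.1 and 6.2.

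This estimate transfers to arbitrary representations. We write $D_P(S)\{\cdot\}$ for the Fréchet derivative of $S\mapsto P(S)$.

**Theorem 2.** *Let $P$ be of type $(B,L_0,L_1)$ on a $K$-frequency set for (2). Then $\|P(\tilde S)-P(S)\|\le K^2\Delta$, where*
$$\Delta=L_0|\epsilon|+L_0\big(\|T_0\|_\omega+5\|T_0\|\big)+\Lambda\big(\|T_1\|_\omega+c_0\|T_1\|\big). \tag{4}$$
*The same bound holds for $\|D_P(S)\{T(S)\}\|$. If $T_1=0$, only the hypotheses involving $L_0$ are needed.*

*Proof.* See Section 6.3.

Absorbing $T_1S$ into $T_0$ gives a fully explicit bound that needs no integral Lipschitz condition. Keeping it separate gives a bound free of $\|S\|$.

Approximate commutativity can still be exploited. If $T_1=T_c+T_n$ and $T_c$ commutes with $S$, then $D_P(S)\{T_cS\}=(T_cS\otimes I)P'(S)$ has norm at most $KL_1\|T_c\|$. To first order, only $T_n$ then has to be measured in the Matsaev norm.

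### 5.3. Stability of Algebraic Neural Networks

Our main result replaces [3, Theorem 4].

**Theorem 3.** *Deform each layer of (1) as in (2). Suppose that $P_\ell$ is of type $(B_\ell,L_0^{(\ell)},L_1^{(\ell)})$ on a $K_\ell$-frequency set of its layer. Let $\Delta_\ell$ be given by (4), and let $b_\ell=\max\{\|P_\ell(S_\ell)\|,\|P_\ell(\tilde S_\ell)\|\}\le K_\ell B_\ell$. Then, for every signal $x$,*
$$\|\Phi(x)-\tilde\Phi(x)\|\le\Big(\prod_{r=1}^LC_r\Big)\sum_{\ell=1}^LK_\ell^2\,\Delta_\ell\Big(\prod_{r\ne\ell}b_r\Big)\|x\|. \tag{5}$$

*Proof.* See Section 6.3.

The leading coefficients cannot be lowered, whatever the singular values of the perturbations are.

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. Fix $N\ge1$, $\epsilon\ge0$, positive $B,L_0,L_1$, and two lists of $N$ singular values. Take suprema over diagonal $N\times N$ shifts $S$ with distinct eigenvalues, scalar filters $p$ of type $(B,L_0,L_1)$ on a neighborhood of the spectrum of $S$, and matrices $T_0,T_1$ with the given singular values.*

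*(a) We have $\sup\|D_p(S)\{T(S)\}\|\ge\Delta^-$, where*
$$\Delta^-=L_0\epsilon+L_0\big(\|T_0\|_\omega-c_1\|T_0\|\big)+L_1\big(\|T_1\|_\omega-c_1\|T_1\|\big).$$

*(b) We have $\sup\|D_p(S)\{T_1S\}\|\ge\Lambda\big(\|T_1\|_\omega-c_1\|T_1\|\big)$.*

*(c) Fix such data for each of $L$ layers, with a common $N$, and take $\sigma_\ell=C_\ell\,\mathrm{id}$. Let $\Phi_\tau$ be the network with shifts $S_\ell+\tau T^{(\ell)}(S_\ell)$. Then, with the supremum also over unit signals $x$,*
$$\sup\Big\|\frac{d}{d\tau}\Phi_\tau(x)\Big|_{\tau=0}\Big\|\ge\Big(\prod_{r=1}^LC_r\Big)\sum_{\ell=1}^L\Delta^-_\ell\prod_{r\ne\ell}B_r .$$

*Proof.* See Section 6.4.

As $\tau\to0$, the matrix $S+\tau T(S)$ is diagonalized by a matrix tending to $I$. Theorems 2 and 3 therefore apply to these examples with $K\to1$. We note the following consequences.

- Each term of (4) is optimal up to the value of the constants $5$ and $c_0$. If $L_1^{(\ell)}\ge2B_\ell/\pi$ in every layer, the whole of (5) is optimal in this sense.
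- In dimension $N$, the best constant in $\|D_P(S)\{T_1S\}\|\le\mathrm{const}\cdot\|T_1\|$ for normal $S$ is $\Lambda(\ln N+O(1))$. The extremal $T_1$ are multiples of unitaries, so they are normal as required in [3].
- Compactness alone does not give a uniform stability constant. For prescribed singular values, such a constant exists exactly when $\sum_js_j/j<\infty$.
- The lower bounds use one feature and a normal nominal shift. Allowing arbitrary widths and arbitrary shifts with $K=1$ does not increase the leading term.

## 6. Proofs of the Theorems

For $x\in\mathcal H\otimes\mathbb C^F$ and $y\in\mathcal H'\otimes\mathbb C^{F'}$ write $x_z=(G_z\otimes I)x$ and $y_z=(E_z\otimes I)y$. Matrix functions on $Z$ act componentwise, as in $bx=\sum_z(I\otimes b(z))x_z$. We use two elementary facts. First, if $m(z,w)=\sum_ia_i(z)b_i(w)$, then
$$\langle(m\star X)x,y\rangle=\sum_i\langle(X\otimes I)b_ix,\,a_i^*y\rangle. \tag{6}$$
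Second, the Cauchy–Schwarz inequality applied to $\sum_{z,w}\|E_zXG_w\|\|x_w\|\|y_z\|$ gives
$$\|m\star X\|\le\max_{z,w}\|m(z,w)\|\,\|X\|_2. \tag{7}$$

For a contraction $X$ of finite rank, define a measure $\nu$ on $Z$ by
$$\nu_z=\operatorname{tr}(G_z|X|)+\operatorname{tr}(E_z|X^*|).$$
Then $\nu(Z)=2\|X\|_1$. Since $|X|^2\le|X|$ and $|X^*|^2\le|X^*|$, both $\|XG_z\|_2^2$ and $\|X^*E_z\|_2^2$ are at most $\nu_z$.

### 6.1. Absolute perturbations

Define
$$\psi(t)=\begin{cases}8\sqrt t-4t+t\ln t,&0\le t\le1,\\4+\ln t,&t\ge1,\end{cases}\qquad\theta(t)=\begin{cases}2\sqrt t-t,&0\le t\le1,\\1,&t\ge1,\end{cases}$$
with $\psi(0)=0$. The function $\psi$ is increasing, concave and $C^2$ on $(0,\infty)$, and $-t^2\psi''(t)=\theta(t)$. From $t\ln t\ge2t-2\sqrt t$ we get $\psi(t)\ge4\min\{1,\sqrt t\}$.

**Lemma 1.** *If $X$ is a contraction of finite rank, then $\|m_0\star X\|\le L_0\,\psi(2\|X\|_1)$. Only the hypotheses involving $L_0$ are needed.*

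The proof uses Hersch's centering [10]. Tilting a measure linearly while tracking its entropy is in the spirit of Eldan's stochastic localization [13].

*Proof.* Normalize $L_0=1$ and put $Y=m_0\star X$. Restricting to $\sum_zG_z\operatorname{ran}X^*$ and $\sum_zE_z\operatorname{ran}X$, we may assume that both spaces are finite dimensional.

For $\xi=(x,y)$ let $\xi_z=(x_z,y_z)$ and $J(\xi)=2\operatorname{Re}\langle Yx,y\rangle$. When $\|\xi\|^2=\|x\|^2+\|y\|^2=1$, put
$$\mu_z=\|\xi_z\|^2,\qquad t_z=\nu_z/\mu_z,\qquad H(\xi)=\sum_z\mu_z\psi(t_z),$$
omitting points with $\mu_z=0$ from all sums. The function $H$ is continuous on the unit sphere, and $H\le\psi(\nu(Z))$ by Jensen's inequality. The maximum of $J$ on the sphere is $\|Y\|$. It therefore suffices to prove, for every $\kappa>1$, that
$$M:=\max_{\|\xi\|=1}\big(J(\xi)-\kappa H(\xi)\big)\le0 .$$
Let $\xi$ be a maximizer.

**Case 1: $\mu_c\ge1/2$ for some $c\in Z$.** We have $Yx_c=\big(\sum_zE_z\otimes m_0(z,c)\big)(X\otimes I)x_c$, and the first factor is a contraction. Thus $\|Yx_c\|\le\min\{1,\sqrt{\nu_c}\}\|x_c\|$, and likewise for $Y^*y_c$. With $\xi'=\xi-\xi_c$ it follows that
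$$J(\xi)-J(\xi')\le2\sqrt{\mu_c}\min\{1,\sqrt{\nu_c}\}\le2\sqrt2\,\mu_c\min\{1,\sqrt{t_c}\}\le\mu_c\psi(t_c).$$
Let $\alpha=\|\xi'\|^2\le1/2$. The definition of $M$, applied to $\xi'/\sqrt\alpha$, gives
$$J(\xi')\le\alpha M+\kappa\sum_{z\ne c}\mu_z\psi(\alpha t_z),$$
which also holds if $\alpha=0$. Adding the two inequalities and using that $\psi$ is increasing, we obtain $M\le\alpha M$. Hence $M\le0$.

**Case 2: $\mu^*:=\max_z\mu_z<1/2$.**

*Step 1: centering.* For $z_0\in\mathbb C$ and $h>0$ let
$$\Psi(z_0,h)=\sum_z\mu_z\ln\big(h+|z-z_0|^2/h\big).$$
Each logarithm is at least $\ln h$ and at least $\ln(2|z-z_0|)$. So $\Psi\to\infty$ as $h\to\infty$ or $|z_0|\to\infty$, uniformly in the other variable.

Let $2d$ be the minimal spacing of $Z$. At most one point of $Z$ is at distance less than $d$ from $z_0$, so for $h\le d$,
$$\Psi\ge\mu^*\ln h+(1-\mu^*)\ln(d^2/h).$$
This tends to $\infty$ as $h\to0$. Hence $\Psi$ has a minimizer $(z_0,h)$.

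Write $u=(z-z_0)/h$ and $u'=(w-z_0)/h$, and let
$$\phi(z)=\frac{(2\operatorname{Re}u,\ 2\operatorname{Im}u,\ |u|^2-1)}{1+|u|^2}\in\mathbb R^3$$
be the inverse stereographic projection. The equation $\nabla\Psi=0$ says that $\sum_z\mu_z\phi(z)=0$. Moreover $|\phi(z)|=1$, and
$$\chi(z,w):=\tfrac14|\phi(z)-\phi(w)|^2=\frac{|u-u'|^2}{(1+|u|^2)(1+|u'|^2)}.$$

*Step 2: second variation.* For $i=1,2,3$ and $|\tau|<1$, the vector $\sum_z\sqrt{1+\tau\phi_i(z)}\,\xi_z$ has norm one by Step 1. At $\tau=0$,
$$\frac{d^2}{d\tau^2}\sqrt{(1+\tau a)(1+\tau b)}=-\frac{(a-b)^2}4,\qquad\frac{d^2}{d\tau^2}\Big[(1+\tau a)\,\psi\Big(\frac t{1+\tau a}\Big)\Big]=-a^2\theta(t).$$
The second derivative of $J-\kappa H$ along each of the three curves is nonpositive at $\tau=0$. Summing over $i$ gives
$$\kappa\Theta\le2\operatorname{Re}\big\langle((\chi m_0)\star X)x,y\big\rangle,\qquad\Theta:=\sum_z\mu_z\theta(t_z). \tag{8}$$

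*Step 3: factorization.* Let $\hat f(z)=(f(z)-f(z_0))/h$, so that $\|\hat f(z)\|\le|u|$. For all $z,w$, including $z=w$,
$$\chi(z,w)m_0(z,w)=\frac{(\bar u-\bar u')\big(\hat f(z)-\hat f(w)\big)}{(1+|u|^2)(1+|u'|^2)}=\sum_{i=1}^4a_i(z)b_i(w),$$
where
$$(a_i(z))_i=\frac{\big(\bar u\hat f(z),\,-\bar uI,\,-\hat f(z),\,I\big)}{1+|u|^2},\qquad(b_i(w))_i=\frac{\big(I,\,\hat f(w),\,\bar u'I,\,\bar u'\hat f(w)\big)}{1+|u'|^2}.$$
Since $|u|^4+2|u|^2+1=(1+|u|^2)^2$, we have $\sum_i\|a_i(z)\|^2\le1$ and $\sum_i\|b_i(w)\|^2\le1$.

Let $v=(b_1x,\dots,b_4x,a_1^*y,\dots,a_4^*y)$. Let $W$ be the direct sum of four operators $|X|\otimes I$ and four operators $|X^*|\otimes I$ of the matching sizes. The polar decomposition gives
$$2|\langle Xe,e'\rangle|\le\langle|X|e,e\rangle+\langle|X^*|e',e'\rangle,$$
and the same holds for $X\otimes I$. By (6), the right side of the inequality in (8) is therefore at most $\langle Wv,v\rangle$.

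*Step 4: conclusion.* We have $0\le W\le I$, and $v=\sum_zv_z$ is an orthogonal sum with
$$\|v_z\|^2\le\mu_z,\qquad\|Wv_z\|\le\sqrt{\nu_z}\,\|v_z\|\le\mu_z\sqrt{t_z}.$$
Put $e_z=(1-\sqrt{t_z})_+$ and $v'=\sum_ze_zv_z$. Then
$$\begin{aligned}\langle Wv,v\rangle&=\langle W(v-v'),v-v'\rangle+2\operatorname{Re}\langle Wv',v\rangle-\langle Wv',v'\rangle\\&\le\|v-v'\|^2+2\|Wv'\|\\&\le\sum_z\mu_z\big[(1-e_z)^2+2e_z\sqrt{t_z}\big]=\Theta.\end{aligned}$$
Now (8) gives $\kappa\Theta\le\Theta$, so $\Theta=0$. Thus $\nu_z=0$, and hence $XG_z=0$, whenever $\mu_z>0$. It follows that $Yx=0$ and $M\le0$. ∎

For a contraction of rank at most $r$, Lemma 1 gives $\|m_0\star X\|\le L_0(\ln r+5)$. By its singular value decomposition, any compact $X$ is a norm convergent sum
$$X=\sum_{r\ge1}(s_r-s_{r+1})X^{(r)} \tag{9}$$
with contractions $X^{(r)}$ of rank at most $r$. Since $\ln r\le\sum_{j\le r}1/j$, summing over $r$ proves the first bound of Theorem 1.

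### 6.2. Relative perturbations

By (9), it suffices to prove $\|m_1\star X\|\le\Lambda(\ln r+O(1))$ for contractions of rank at most $r$. All implied constants in this subsection are absolute.

The column $w=0$ of $m_1$ vanishes. The row $z=0$ equals $f(w)-f(0)$ and contributes at most $2B$. So we may assume $0\notin Z$. Fix $x,y$ with $\|x\|^2+\|y\|^2=1$, and put
$$\mu_z=\|x_z\|^2+\|y_z\|^2,\qquad n_z=\max\Big\{1,\ \nu\big\{w:\big|\ln|w/z|\big|\le1\big\}\Big\}.$$
We will show that nearby frequencies cost $L_1\ln n_z$, while distant ones cost $(2B/\pi)\ln(13r/n_z)$.

*Step 1: splitting the kernel.* Regard $\zeta=\log z$ and $\zeta'=\log w$ as points of the cylinder $\mathbb G=\mathbb C/2\pi i\mathbb Z$. Choose a real, smooth, radial function $\beta$ supported in $|\zeta|<1/2$ with $\int\beta^2=1$, and let $\gamma=\beta*\beta$. Then $\gamma$ is smooth and radial, is supported in $|\zeta|<1$, and has $\gamma(0)=1$. Hence
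$$\frac{1-\gamma(\zeta)}{\zeta}=\bar\zeta\,\frac{1-\gamma(\zeta)}{|\zeta|^2}$$
is smooth near $0$.

Let $\operatorname{clip}s=\max\{-1,\min\{s,1\}\}$, and define $k$ on $\mathbb G$ by
$$\frac1{e^\zeta-1}=\frac{\gamma(\zeta)}\zeta+\frac12\operatorname{clip}(\operatorname{Re}\zeta)-\frac12+k(\zeta).$$
The function $k$ is the sum of a Schwartz function on $\mathbb G$ and a compactly supported Lipschitz function of $\operatorname{Re}\zeta$. Its Fourier transform is therefore integrable. Expanding $k$ in characters and using (6), we see that the kernel $(f(z)-f(w))\big(k(\zeta-\zeta')-\frac12\big)$ contributes $O(B)$.

Since $w/(z-w)=1/(e^{\zeta-\zeta'}-1)$, the rest of $m_1$ is $m_{\rm near}+m_{\rm far}$, where
$$m_{\rm near}=\gamma(\zeta-\zeta')\frac{f(z)-f(w)}{\zeta-\zeta'},\qquad m_{\rm far}=\frac{f(z)-f(w)}2\operatorname{clip}\big(\ln|z/w|\big),$$
and $m_{\rm near}(z,z)=m_1(z,z)$.

*Step 2: nearby frequencies.* We have $\gamma(\zeta-\zeta')=\int_{\mathbb G}\beta(\zeta-a)\beta(\zeta'-a)\,da$. Let $Z_a=\{z\in Z:|\zeta-a|<1/2\}$, and let $X_a$ be the compression of $X$ to the rows and columns in $Z_a$. Writing $X=|X^*|^{1/2}U|X|^{1/2}$ with a partial isometry $U$, Cauchy–Schwarz gives $2\|X_a\|_1\le\nu(Z_a)$.

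Lift the disc $|\zeta-a|<1/2$ to $\mathbb C$, and apply Lemma 1 to $X_a$ and the $L_1$-Lipschitz function $f\circ\exp$. Since $\nu(Z_a)\le n_z$ for $z\in Z_a$,
$$\begin{aligned}2|\langle(m_{\rm near}\star X)x,y\rangle|&\le L_1\int_{\mathbb G}\psi(\nu(Z_a))\sum_z\beta(\zeta-a)^2\mu_z\,da\\&\le L_1\sum_z\mu_z(4+\ln n_z).\end{aligned} \tag{10}$$

*Step 3: distant frequencies.* We need a weighted form of the classical estimate for triangular truncation, whose leading constant $1/\pi$ appears in [14]. With $j_a(z)=\lfloor\ln|z|+a\rfloor$,
$$\operatorname{clip}\big(\ln|z/w|\big)=\int_0^1q_a(z,w)\,da,\qquad q_a(z,w)=\operatorname{sign}\big(j_a(z)-j_a(w)\big).$$
Fix $a$, and give the integer $j$ the mass $\bar\nu_j=\nu\{w:|j_a(w)-j|\le1\}$. The total mass is at most $6r$, and $n_z\le\max\{1,\bar\nu_{j_a(z)}\}$.

Partition a finite interval of integers containing $j_a(Z)$ into consecutive blocks as follows. Each integer of mass at least $1$ is a block by itself. At most $6r+1$ runs remain. Cut each run into blocks of mass less than $2$, all but the last having mass at least $1$.

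Assign to the blocks $b$, in order, consecutive intervals $I_b$ of length $\max\{1,\bar\nu(b)\}$. These fit in $[0,D]$ with $D=13r$. If $b(z)$ is the block containing $j_a(z)$, then $n_z\le|I_{b(z)}|\le D$.

The kernel $q_a(z,w)-\operatorname{sign}(b(z)-b(w))$ is bounded by $1$ and supported on diagonal blocks of mass less than $2$. On each such block $X$ has Frobenius norm at most $\sqrt2$. By (7), this kernel contributes at most $\sqrt2$.

Next, $\operatorname{sign}(b-b')$ is the mean of $\operatorname{sign}(t-t')$ over $I_b\times I_{b'}$. The Fourier series of the sign function on $(-D,D)$ gives
$$\operatorname{sign}(b-b')=\sum_{n\in\mathbb Z\text{ odd}}\frac2{\pi in}\,e_n(b)\overline{e_n(b')},$$
where $e_n(b)$ is the mean of $e^{i\pi nt/D}$ over $I_b$. Since $|e_n(b)|\le\min\{1,D/(|n||I_b|)\}$,
$$\sum_{n\in\mathbb Z\text{ odd}}\frac2{\pi|n|}|e_n(b)|^2\le\frac2\pi\ln\frac D{|I_b|}+O(1).$$
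By (6), all vectors $x',y'$ with the same number of features satisfy
$$2|\langle(q_aI\star X)x',y'\rangle|\le\sum_z\Big(\frac2\pi\ln\frac D{n_z}+O(1)\Big)\big(\|x_z'\|^2+\|y_z'\|^2\big).$$
Apply this to $(x,f^*y/B)$ and to $(fx/B,y)$, multiply each by $B/2$, add, and integrate over $a$. The result is
$$2|\langle(m_{\rm far}\star X)x,y\rangle|\le\frac{2B}\pi\sum_z\mu_z\ln\frac D{n_z}+O(B). \tag{11}$$

The logarithms in (10) and (11) are nonnegative and add up to $\ln(13r)$. Hence $2|\langle(m_1\star X)x,y\rangle|\le\Lambda(\ln r+O(1))$. Taking the supremum over $x,y$ completes the proof of Theorem 1. ∎

### 6.3. Proofs of Theorems 2 and 3

We reduce to normal operators by dilation, as is done for contractions in [15]. We use Wittstock's extension and factorization theorems [12, Theorems 8.2 and 8.4]: a map of completely bounded norm at most $K$ from a subspace of a unital $C^*$-algebra into the operators on $\mathcal M$ has the form $U\Pi(\cdot)V$, where $\Pi$ is a unital $*$-representation of the algebra and $\|U\|,\|V\|\le\sqrt K$.

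Apply this to the map $q\mapsto q(S)$ on the polynomials in $C(\Sigma)$. We get a normal operator $A$ with spectrum in $\Sigma$ such that $S^j=UA^jV$ for all $j\ge0$. In the same way, $S'=\tilde S-\epsilon I$ satisfies $S'^j=U'A'^jV'$, with $A'$ normal and with spectrum in $\tilde\Sigma-\epsilon$.

Put $X_i=V'T_iU$, so that $s_j(X_i)\le Ks_j(T_i)$. Telescoping $S'^k-S^k$ gives
$$P(S')-P(S)=(U'\otimes I)\Big[\sum_k\sum_{i+j=k-1}A'^i(X_0+X_1A)A^j\otimes H_k\Big](V\otimes I). \tag{12}$$
The bracket is norm continuous in $A$ and $A'$. By the spectral theorem, it suffices to bound it when they have finite spectra in $\Omega$. It then equals $m_0\star X_0+m_1\star X_1$, with $m_0(z,z)=P'(z)$. Theorem 1 yields
$$\|P(S')-P(S)\|\le K^2(\Delta-L_0|\epsilon|).$$
The polynomial $P(z)-P(z-\epsilon)$ is bounded by $L_0|\epsilon|$ on $\tilde\Sigma$, so $\|P(\tilde S)-P(S')\|\le KL_0|\epsilon|$. Since $K\ge1$, the bound on $\|P(\tilde S)-P(S)\|$ follows.

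The derivative $D_P(S)\{T(S)\}$ is $\epsilon P'(S)$ plus the right side of (12) formed with $(U',A',V')=(U,A,V)$. It is bounded in the same way. This proves Theorem 2.

For the network, (1) and Theorem 2 give $\|x_\ell\|\le C_\ell b_\ell\|x_{\ell-1}\|$ and
$$\|x_\ell-\tilde x_\ell\|\le C_\ell b_\ell\|x_{\ell-1}-\tilde x_{\ell-1}\|+C_\ell K_\ell^2\Delta_\ell\|x_{\ell-1}\|.$$
Induction from $\tilde x_0=x_0$ proves Theorem 3. ∎

### 6.4. Proof of Theorem 4

For $S=\operatorname{diag}(z_i)$, the derivative $D_p(S)\{T\}$ is the entrywise product of $T$ with the matrix of divided differences $p[z_i,z_j]$. We denote entrywise products by $\circ$. For any matrix $M$ and real unit vectors $x,y$, aligning singular vectors produces a matrix $T$ with prescribed singular values $s_j$ such that
$$\langle(M\circ T)x,y\rangle=\sum_js_j\,s_j(\hat M),\qquad\hat M=[y_iM_{ij}x_j]. \tag{13}$$
The next lemma supplies the filters.

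**Lemma 2.** *Let $Z\subset\mathbb C\setminus\{0\}$ be finite, let $f$ be scalar and satisfy (3), and let $|d_z|\le\min\{L_0,L_1/|z|\}$ for $z\in Z$. For every $0<\lambda<1$ there is a polynomial $p$, of type $(B,L_0,L_1)$ on a neighborhood of $Z$, with $p(z)=\lambda f(z)$ and $p'(z)=\lambda d_z$ on $Z$.*

*Proof.* Let $q$ be the Hermite interpolant of the data $f(z),d_z$. Near $Z$ we have $|q-f|\le\mathrm{const}\cdot\operatorname{dist}(\cdot,Z)$.

For small $\eta>0$, take a cutoff $0\le\chi\le1$ that equals $1$ near $Z$, is supported within distance $\eta$ of $Z$, and satisfies $|\nabla\chi|\le\eta/\operatorname{dist}(\cdot,Z)$. A piecewise linear function of $\ln\operatorname{dist}(\cdot,Z)$ will do. The differential of $\tilde f=\chi q+(1-\chi)f$ is almost everywhere
$$\chi\,dq+(1-\chi)\,df+(q-f)\,d\chi .$$
So $\tilde f$ satisfies (3) with constants that tend to $B,L_0,L_1$ as $\eta\to0$. For small $\eta$, take $p=\lambda q$ with extension $\lambda\tilde f$. ∎

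The main example is $\bar z$ on a lattice, as in [7, Theorem 4.8]. We need its exact constant, simultaneously for all partial sums of singular values.

Let $n=\lfloor\sqrt N\rfloor$. Let $u_1,\dots,u_N$ be distinct points of $Q=[0,1]^2\subset\mathbb C$, the first $n^2$ being the centers of the cells of the $n\times n$ grid. Put
$$M_{ij}=\frac{\bar u_i-\bar u_j}{u_i-u_j}\quad(i\ne j),\qquad M_{ii}=1.$$
Let $x=y$ have entries $1/n$ for $i\le n^2$, and $0$ otherwise.

**Lemma 3.** *For $1\le r\le N$ we have $\sum_{j\le r}s_j(\hat M)\ge\sum_{j\le r}1/j-c_1$, with an absolute constant $c_1\ge1$.*

*Proof.* Let $M(u,v)=M_{ij}$ when $u$ lies in cell $i$ and $v$ in cell $j$. The integral operator on $L^2(Q)$ with this kernel has the same nonzero singular values as $\hat M$.

The operator on $L^2(\mathbb C)$ with principal value kernel $1/(\pi(\bar u-\bar v)^2)$ is unitary, since up to sign it is the adjoint of the Beurling transform. Let $k=\lfloor\sqrt r\rfloor\le n$, and compress this operator to the step functions of the $k\times k$ grid of $Q$. We obtain a contraction of rank at most $r$, whose kernel $b$ satisfies $|b|\le k^2$. By trace duality,
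$$\sum_{j\le r}s_j(\hat M)\ge\Big|\iint_{Q\times Q}M(u,v)\,b(u,v)\,du\,dv\Big|.$$
The region $|u-v|<10/k$ contributes $O(1)$. On its complement,
$$b(u,v)=\frac1{\pi(\bar u-\bar v)^2}+O\Big(\frac1{k|u-v|^3}\Big),\qquad M(u,v)=\frac{\bar u-\bar v}{u-v}+O\Big(\frac1{k|u-v|}\Big).$$
The errors in the product integrate to $O(1)$. With $d=u-v$, the main term is
$$\int_{|d|\ge10/k}\frac{(1-|\operatorname{Re}d|)_+(1-|\operatorname{Im}d|)_+}{\pi|d|^2}\,dA(d)=2\ln k+O(1)=\ln r+O(1).\qquad∎$$

*Part (a).* Let $\vartheta(z)=z$ for $|z|\le2$, and $\vartheta(z)=(4-|z|)_+\,z/|z|$ otherwise. This map is $1$-Lipschitz. Put
$$R=L_1/L_0,\qquad S=\operatorname{diag}(R+\eta u_i),\qquad f(z)=\lambda B+\lambda L_0\eta\,\overline{\vartheta\big((z-R)/\eta\big)},$$
and $d_z=\lambda L_0$. The function $f$ is $\lambda L_0$-Lipschitz and is constant outside the disc $|z-R|\le4\eta$. For fixed $\lambda<1$ and small $\eta$, Lemma 2 therefore applies. It gives a filter with divided differences $\lambda^2L_0M_{ij}$.

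As $\eta\to0$ and then $\lambda\to1$,
$$p(S)\to BI,\qquad D_p(S)\{T(S)\}\to Y:=L_0\epsilon I+L_0\,M\circ T_0+L_1\,M\circ T_1.$$
Choose $T_0$ and $T_1$ by (13). Lemma 3 and summation by parts give $\langle(M\circ T_i)x,x\rangle\ge\|T_i\|_\omega-c_1\|T_i\|$. Hence $\langle Yx,x\rangle\ge\Delta^-$.

*Part (b).* By (a), we may assume $\Lambda=2B/\pi$. The case $N=1$ is trivial. Let $z_j=\varrho^j$ for $1\le j\le N$. Let $f$ be piecewise linear in $\ln|z|$ with $f(z_j)=(-1)^jB$, and constant for $|z|\le z_1$ and for $|z|\ge z_N$. It satisfies (3) for large $\varrho$.

Apply Lemma 2 with $d_z=0$. As $\varrho\to\infty$ and $\lambda\to1$,
$$z_j\,p[z_i,z_j]\to B\big((-1)^j-(-1)^i\big)\mathbf 1_{i<j}.$$
Now let $n=\lfloor N/2\rfloor$. Take $x$ uniform on the first $n$ even indices and $y$ uniform on the first $n$ odd indices. For the limiting kernel, the nonzero block of $\hat M$ is $2B/n$ times the $n\times n$ upper triangular matrix of ones. That triangular matrix has singular values
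$$\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi j},\qquad1\le j\le n.$$
By (13), the supremum is at least $\frac{2B}\pi\sum_{j\le n}s_j(T_1)/j$. This is at least $\frac{2B}\pi(\|T_1\|_\omega-\|T_1\|)$, because $\sum_{n<j\le N}1/j\le1$.

*Part (c).* Use the construction of (a) in every layer, with the same vector $x$. By the product rule, the derivative of $\Phi_\tau(x)$ at $\tau=0$ tends to
$$\Big(\prod_rC_r\Big)\sum_\ell\Big(\prod_{r\ne\ell}B_r\Big)Y_\ell x.$$
Taking the inner product with $x$ proves the claim. ∎

## 7. Conclusions

For algebras with one generator, the worst case sensitivity of a filter is determined by the harmonic sum of the singular values of the perturbation, up to an additive multiple of its norm. The coefficient is $L_0$ for absolute perturbations and $\max\{L_1,2B/\pi\}$ for relative ones. Networks inherit the bound for finite deformations, arbitrary representations and any number of features.

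Optimality here refers to the Lipschitz constant. For a perturbation of fixed size and very large rank, non-Lipschitz bounds such as those in [6] can be smaller. We have not optimized the additive constants or the dependence on $K$. The example in Theorem 4(a) has complex spectrum, and the exact coefficient for self-adjoint shifts is left open.
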